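# Coresets for Slabs on the Integer Grid via Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k$ and $d$, and let $P \subseteq \mathbb{R}^d$ consist of $n$ points with integer coordinates of absolute value at most $\Delta$, where $\Delta \ge 2$. Edwards and Varadarajan proved that, for $0<\varepsilon<1$, there is a subset $Q \subseteq P$ of size polynomial in $(\log \Delta)/\varepsilon$ such that any $k$ slabs covering $Q$ also cover $P$ once they are widened by a factor of $1+\varepsilon$. We give a short, self-contained proof. The construction is a single recursion that picks an arbitrary point, performs a step of Gaussian elimination, and buckets one coordinate. It produces $O(((\log\Delta)/\varepsilon)^{kd})$ points in $O(n(\log\Delta)/\varepsilon)$ time.

## 1 Introduction

A *slab* in $\mathbb{R}^d$ is a set $\{z : |\langle u,z\rangle + c| \le r\}$, where $u$ is a unit vector, $c \in \mathbb{R}$, and $r \ge 0$. Replacing $r$ by $(1+\varepsilon)r$ gives its *$\varepsilon$-expansion*. We call $Q \subseteq P$ a *$(k,\varepsilon)$ coreset* of $P$ if, whenever $Q$ lies in the union of $k$ slabs, $P$ lies in the union of their $\varepsilon$-expansions. The slabs may have different widths.

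For $k=1$, every finite point set has a coreset whose size depends only on $\varepsilon$ and $d$ [1]. For $k=2$, Har-Peled [5] showed that nearly all the points may be needed. His example requires exponentially large coordinates when placed on the integer grid, and Edwards and Varadarajan [3] proved that small coresets exist when the coordinates are of moderate size. We reprove their theorem in the following form. Logarithms are to base 2, and constants in the $O$-notation depend only on $k$ and $d$.

**Theorem 1.** *Let $k,d \ge 1$ be integers, let $\Delta \ge 2$ and $0<\varepsilon<1$, and put $L = (\log \Delta)/\varepsilon$. Every set $P \subseteq \mathbb{Z}^d \cap [-\Delta,\Delta]^d$ of $n$ points has a $(k,\varepsilon)$ coreset of size $O(L^{kd})$, which can be computed in $O(nL)$ time.*

As usual, arithmetic operations and comparisons take unit time. The bounds in [3] are written as $L^{f(d,k)}$ and $nL^{f(d,k)}$. Ours take that form as soon as $L \ge 2$, by absorbing the constants into the exponent. (For $L$ near 1, a constant factor must be understood in [3] as well, since a coreset of two points must contain both.) The recurrence in [3] gives an exponent $f(d,k)$ that grows exponentially with $k$, whereas the exponent here is $kd$.

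The theorem is an ingredient in later work on projective clustering [4, 8]. Its proof in [3] is an induction on $k$, starting from the one-slab coresets of [1]. Each inductive step runs a second recursion through $d+1$ levels, and each level computes many coresets for $k-1$ slabs. The analysis relies on a lemma, due to Barequet and Har-Peled, that suitable simplices contain large boxes. The closest later proof that we know is by Tukan et al. [7], who give constant-factor coresets for $k$ flats. They replace the base case using the John ellipsoid and Carathéodory's theorem, and retain both recursions and the simplex lemma. The proof below has one induction and uses no outside results. Its only geometric step is a one-line identity for affine functions.

**Technique.** We give each slab its own copy of every point, written in homogeneous coordinates. In these coordinates each slab contains the origin, and all points agree in their first coordinate. We maintain the first property exactly and the second up to a factor of $1+\delta$.

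Put any point $v$ in the coreset. The slab that covers $v$ contains both $0$ and $v$, so it hardly notices a displacement by a small multiple of $v$. In that slab's copy, we may therefore slide all points parallel to $v$ until their first coordinates equal that of $v$. They now lie in a hyperplane, and we take $v$ as its origin. This copy has lost a dimension, and its slab still contains the origin. Bucketing the next coordinate restores the second property. Since we do not know which slab covers $v$, we try all $k$.

Two ideas come from [3]: collecting points known to lie in a slab, one per dimension, and using integrality to bound the number of geometrically growing buckets. Trying every cluster for a chosen point is familiar from the $k$-center algorithm of Bădoiu, Har-Peled and Indyk [2]. A recursion that simplifies tuples one entry at a time appears, for a different clustering problem, in Jubran et al. [6]. The contribution here is the elimination step on separate copies, which handles all $k$ slabs in the same way.

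Section 2 describes this step, and Section 3 iterates it to prove Theorem 1.

## 2 Preliminaries

Set $\delta = \varepsilon/(8k(d+1))$. Partition the real line into *buckets*: the set $\{0\}$, the intervals $[(1+\delta)^j,(1+\delta)^{j+1})$ for $j \in \mathbb{Z}$, and the negatives of these intervals. If $a$ and $b \ne 0$ share a bucket, then $|a/b-1| \le \delta$.

The *lead* of a vector is its first coordinate. Let $x=(a,x')$ and $v=(b,v')$ be vectors in $\mathbb{R}^s$, $s \ge 1$, whose leads $a$ and $b$ share a bucket. Define a vector in $\mathbb{R}^{s-1}$ by

$$
\operatorname{elim}(x,v)=
\begin{cases}
x'-(a/b)\,v' & \text{if } b \ne 0,\\
x' & \text{if } b=0.
\end{cases}
$$

Here $\mathbb{R}^0=\{0\}$. A number has *height at most $H$* if it is a quotient of two integers of absolute value at most $H$. Clearing denominators in the definition gives the following.

**Proposition 1.** *If all coordinates of $x$ and $v$ have height at most $H$, where $H \ge 2$, then all coordinates of $\operatorname{elim}(x,v)$ have height at most $2H^4 \le H^5$.*

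The next lemma says that a slab containing $0$ and $v$ survives elimination almost unchanged. Affine functions are allowed to be constant.

**Lemma 1.** *Let $v \in \mathbb{R}^s$, $s \ge 1$, and let $f$ be an affine function on $\mathbb{R}^s$ with $|f(0)| \le r$ and $|f(v)| \le r$. There is an affine function $g$ on $\mathbb{R}^{s-1}$ such that $|g(0)| \le r$ and*

$$|f(x)-g(\operatorname{elim}(x,v))| \le 2\delta r$$

*for every $x$ whose lead shares a bucket with the lead of $v$.*

*Proof.* Let $a$ and $b$ be the leads of $x$ and $v$. If $b=0$, then $a=0$, and $g(y)=f(0,y)$ works with no error.

Otherwise define $g(y)=f(v+(0,y))$, so that $g(0)=f(v)$. With $t=a/b$ and $y=\operatorname{elim}(x,v)$, we have $x=tv+(0,y)$. Since $f$ is affine,

$$f(x)-g(y)=(t-1)\,\bigl(f(v)-f(0)\bigr).$$

The two factors have absolute value at most $\delta$ and $2r$, respectively. ∎

## 3 The Coreset Construction

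The coreset $Q$ starts out empty and is filled by a recursive procedure. A call receives a nonempty set $X \subseteq P$ and $k$ maps $x_i : X \to \mathbb{R}^{d_i}$, $1 \le i \le k$. The vector $x_i(p)$ is the copy of $p$ kept for the $i$'th slab. Every call satisfies the following invariant:

> For each $i$ with $d_i \ge 1$, the leads of the vectors $x_i(p)$, $p \in X$, share a bucket.

The first call has $X=P$ and $x_i(p)=(1,p) \in \mathbb{R}^{d+1}$ for every $i$. A call proceeds as follows.

1. If some $d_i$ is $0$, return.
2. Choose any $q \in X$ and add it to $Q$.
3. For each $i=1,\dots,k$, compute
$$y_i(p)=\operatorname{elim}(x_i(p),x_i(q)) \qquad (p \in X).$$
Partition $X$ according to the bucket of the lead of $y_i(p)$; if $d_i=1$, keep $X$ as a single part. Recurse on each nonempty part, with $y_i$ in place of $x_i$ and the other $k-1$ maps unchanged.

The invariant holds in the first call because every lead is $1$, and the partition in Step 3 preserves it.

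### Running Time and Size

Every vector that occurs is obtained from a vector $(1,p)$ by at most $d+1$ eliminations. By Proposition 1, its coordinates have height at most $H=\Delta^{5^{d+1}}$. Each coordinate is therefore $0$ or has absolute value in $[1/H,H]$. Such numbers occupy $\lambda=O((\log H)/\delta)=O(L)$ buckets, so a call has at most $k\lambda$ children. This is the only use of integrality.

A call at depth $t$ has $d_1+\dots+d_k=k(d+1)-t$. It gets past Step 1 only if every $d_i$ is at least $1$, which forces $t \le kd$. Hence

$$|Q| \le \sum_{t=0}^{kd}(k\lambda)^t = O(L^{kd}).$$

A call passes each of its points to at most $k$ children, and the depth is at most $kd+1$. The sets $X$ over all calls thus have total size $O(n)$. Apart from its recursive calls, a call takes $O(\lambda|X|)$ time, even if it finds buckets by scanning a precomputed list of their endpoints. The total time is $O(nL)$.

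### Proof of Coreset Property

We prove a statement about every call, and then apply it to the first one.

**Claim.** *Consider a call with input $X,x_1,\dots,x_k$, and let $m=d_1+\dots+d_k$. Let $Q' \subseteq X$ be the set of points chosen by this call and its descendants. For each $i$, let $f_i$ be an affine function on $\mathbb{R}^{d_i}$, and let $r_i \ge |f_i(0)|$. Suppose that every $p \in Q'$ satisfies*

$$|f_i(x_i(p))| \le r_i \quad\text{for some } i.$$

*Then every $p \in X$ satisfies*

$$|f_i(x_i(p))| \le (1+4\delta)^m\, r_i \quad\text{for some } i.$$

*Proof.* We use induction on $m$. If some $d_i$ is $0$, then $x_i(p)=0$ for all $p \in X$, and the conclusion follows from $|f_i(0)| \le r_i$.

Otherwise the call chooses a point $q \in Q'$. Fix an index $i$ with $|f_i(x_i(q))| \le r_i$. By the invariant and Lemma 1, applied with $v=x_i(q)$, there is an affine function $g$ with $|g(0)| \le r_i$ and

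$$|f_i(x_i(p))-g(y_i(p))| \le 2\delta r_i \qquad \text{for all } p \in X. \tag{1}$$

Let $p \in X$. Among the children that Step 3 creates for this index $i$, take the one containing $p$. Replace $f_i$ by $g$ and $r_i$ by $(1+2\delta)r_i$, and keep the other functions and bounds. All points chosen by the child and its descendants belong to $Q'$, so by (1) the hypotheses of the Claim hold for the child.

The child's dimensions sum to $m-1$, so the induction hypothesis leaves two possibilities. The first is that $|f_j(x_j(p))| \le (1+4\delta)^{m-1}r_j$ for some $j \ne i$, in which case we are done. The second is that $|g(y_i(p))| \le (1+4\delta)^{m-1}(1+2\delta)r_i$. In that case (1) gives

$$|f_i(x_i(p))| \le (1+4\delta)^{m-1}(1+2\delta)\,r_i+2\delta r_i \le (1+4\delta)^m\, r_i. \qquad ∎$$

Now suppose that the slabs $\{z : |\langle u_i,z\rangle+c_i| \le r_i\}$, $1 \le i \le k$, cover $Q$. Define $f_i$ on $\mathbb{R}^{d+1}$ by $f_i(z_0,z)=c_iz_0+\langle u_i,z\rangle$. Then $f_i(0)=0$ and $f_i(1,p)=\langle u_i,p\rangle+c_i$, so the Claim applies to the first call, where $m=k(d+1)$. Since

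$$(1+4\delta)^{k(d+1)} \le e^{\varepsilon/2} \le 1+\varepsilon,$$

every point of $P$ lies in the $\varepsilon$-expansion of one of the slabs. This proves Theorem 1. ∎

*Remark.* Lemma 1 and the Claim hold, with the same proofs, for affine maps into a normed space, with the norm in place of the absolute value. The distance from a point to a flat is the Euclidean norm of an affine map of that point. So the same set $Q$ also works when slabs are replaced by balls, or by cylinders around flats of any dimensions. This recovers the extension to cylinders noted in [3].
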